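# The sharp error of nudging when a large Coriolis force is omitted

Claude

*Autonomous unpublished manuscript*

**Abstract.** Çıbık, Fang, Layton and Siddiqua bounded the nudging error caused by an omitted term $\omega R(u)$ by $\mathcal O(\omega\chi^{-1/2})$, for strong solutions and nudging parameters $\chi\gtrsim\omega$. We determine how far this can be improved for their main example, the Coriolis force. We assume a 3d convex polyhedron with no-slip walls, fixed viscosity, forces bounded in $L^\infty(L^2)$, sufficiently large $\omega$, $\chi\ge1$, and their condition on the data resolution. For all Leray–Hopf solutions the long-time error is then $\mathcal O(\chi^{-1}+\omega^{2/3}/(\omega+\chi))$, hence $\mathcal O(\chi^{-1/3})$ uniformly in $\omega$. In every upright prism we construct one force that attains the first bound for all these $\omega$ and $\chi$, even with complete data. Thus the exponent $1/3$ is optimal. In every convex polyhedron we obtain matching upper and lower bounds in terms of a linear damping rate. The main step is to prove that this rate is at least $c\,\omega^{1/3}$ in any bounded convex container.

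## 1 Introduction

Nudging is often applied to models known to lack part of the physics. One then needs to know how large the nudging parameter must be relative to the missing term. Following Çıbık, Fang, Layton and Siddiqua [1], let the true velocity solve

$$u_t+u\cdot\nabla u-\nu\Delta u+\nabla p+\omega Ru=f,\qquad \nabla\cdot u=0. \tag{1.1}$$

The approximation omits $\omega Ru$ and uses observations $I_Hu$ of resolution $H$:

$$v_t+v\cdot\nabla v-\nu\Delta v+\nabla q-\chi I_H(u-v)=f,\qquad \nabla\cdot v=0. \tag{1.2}$$

Both systems hold in a bounded convex polyhedron $\Omega\subset\mathbb R^3$ with no-slip walls, and $Ru=\mathbf e_3\times u$ is the Coriolis term. (In 2d this term is a gradient and does not affect the velocity.) We rescale time and velocity so that $\nu=1$.

Theorem 3.2 of [1] bounds the model contribution to $e=u-v$ by $\mathcal O(\omega\chi^{-1/2})$. It requires a strong solution and $\chi\gtrsim\omega$. The differential inequality in its proof in fact integrates to $\mathcal O(\omega/\chi)$. Neither bound is small when $\chi\le\omega$. This raises two questions. Does the error decay in $\chi$ uniformly in $\omega$? If so, is the rate $\chi^{-1/2}$?

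For large $\omega$, the first answer is yes and the second is, in general, no. Fix a bound $F$ on the force and assume the resolution condition of [1]. For $\omega\ge\omega_0(\Omega,F)$ and $\chi\ge1$, Theorems 4.3 and 5.2 give

$$\sup\ \limsup_{t\to\infty}\|u(t)-v(t)\|\ \asymp\ \mathcal E(\omega,\chi):=\frac1\chi+\frac{\omega}{(\omega+\chi)\,\gamma(\omega)}. \tag{1.3}$$

The supremum is over forces with $\|f(t)\|\le F$ and over Leray–Hopf solutions. The number $\gamma(\omega)$, defined in (2.4), is the damping rate of the linear rotating flow. No regularity of $u$ or $v$ is assumed. One force gives the lower bound for all these $\omega$ and $\chi$ and for every orthogonal projection $I_H$, including the identity.

Section 3 proves $c\,\omega^{1/3}\le\gamma(\omega)\le C\omega^{1/2}$ in every bounded convex container. Hence the error is $\mathcal O(\chi^{-1/3})$ uniformly in $\omega\ge\omega_0$. Section 5.2 shows that this is attained in *upright prisms* $\Sigma\times(0,L)$, with $\Sigma$ a convex polygon. The unit cube is an example. There (1.3) has three regimes.

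| range of $\chi$ | $1\le\chi\le\omega^{1/3}$ | $\omega^{1/3}\le\chi\le\omega$ | $\chi\ge\omega$ |
|---|---|---|---|
| worst-case error | $\chi^{-1}$ | $\omega^{-1/3}$ | $\omega^{2/3}\chi^{-1}$ |

In the middle range, increasing $\chi$ by a factor $\omega^{2/3}$ gains at most a constant.

### 1.1 Related Work

The closest work is [1]. For exact models, nudging is analyzed by Azouani, Olson and Titi [2] in 2d and by Biswas and Price [3] in 3d, and large $\chi$ is studied in [4, 5]. Upper bounds for other model errors appear in Larios and Pei [6], Farhat et al. [7], and Li and Sanz-Alonso [8]. These bounds grow with the size of the model error. We know of no earlier nudging estimate that is uniform in an omitted rotation.

Boundary layer theory gives a fixed inertial mode a damping rate of order $\omega^{1/2}$; see Greenspan [9] and Kerswell and Barenghi [10]. Rigorous results on Ekman damping of well-prepared flows include [11, 12]. Our problem requires a bound for all frequencies at once, in a domain with edges and no symmetry. We know of no earlier estimate of this kind for general convex containers. It is a quantitative form of relaxation enhancement in the sense of Constantin, Kiselev, Ryzhik and Zlatoš [13], and we pass from resolvent to semigroup bounds by a theorem of Wei [14].

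Several ingredients come from elsewhere. Section 3 combines dilations, as in the Rellich–Pohozaev identity, with difference quotients up to the boundary, as in Savaré [15]. Its test function reflects the segregation of helicity by inertial waves [16]. Section 5.2 uses the classical vertical mode reduction (see Maas [17]) and the thickening of Ekman layers near the inertial frequency (see Dalibard and Saint-Raymond [18]).

## 2 Notation and Preliminaries

The $L^2(\Omega)$ norm and inner product are $\|\cdot\|$ and $(\cdot,\cdot)$. A subscript indicates $L^2$ on another set. Linear problems are complexified, with the inner product linear in its first argument. Positive constants $c,C$ depend only on $\Omega$ and $F$.

Let $V$ be the divergence-free subspace of $H_0^1(\Omega)^3$, let $L^2_\sigma$ be its $L^2$ closure, and let $P$ be the orthogonal projection onto $L^2_\sigma$. Let $A$ be the Stokes operator. We use the Sobolev and Ladyzhenskaya inequalities and the trace inequality $\|g\|_{\partial\Omega}^2\le C\|g\|\|g\|_{H^1}$.

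**Lemma 2.1** (Regularity in convex domains).

(a) ([19]) In a convex polyhedron, $D(A)=H^2\cap V$ and $\|w\|_{H^2}\le C\|Aw\|$.

(b) ([20, Chapter I, §3]) In a convex polygon or polyhedron, an $L^2$ field with divergence and curl in $L^2$ and zero normal trace satisfies $\|w\|_{H^1}\le C(\|w\|+\|\nabla\cdot w\|+\|\operatorname{curl}w\|)$.

(c) ([21, Chapter 3]) In a convex polygon, $\psi\in H^1_0$ and $\Delta\psi\in L^2$ imply $\|\psi\|_{H^2}\le C\|\Delta\psi\|$.

A *weak solution* is a weakly continuous Leray–Hopf solution whose energy inequality holds starting from almost every time. We call these times *good*. Differential inequalities for weak solutions are meant in integrated form.

The Coriolis and nudging terms can be regarded as parts of the force, so the following standard facts apply [22, 23]. A datum in $V$ and a force $f_1\in L^\infty(L^2)$ give a strong solution $u_1$. It continues while $\|\nabla u_1\|$ is bounded, and

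$$\tfrac{d}{dt}\|\nabla u_1\|^2\le C\|\nabla u_1\|^6+C\|f_1\|^2. \tag{2.1}$$

If $u_2$ is a weak solution with force $f_2$, then $z=u_1-u_2$ satisfies

$$\tfrac12\tfrac{d}{dt}\|z\|^2+\|\nabla z\|^2\le|(z\cdot\nabla u_1,z)|+(f_1-f_2,z). \tag{2.2}$$

In particular, weak–strong uniqueness holds. If $\|f(t)\|\le F$, the energy inequality for (1.1) gives, for good $s$ and all $t\ge s$,

$$\|u(t)\|^2+2\int_s^t\|\nabla u\|^2\,dr\le\big(\|u(s)\|+F(t-s)\big)^2. \tag{2.3}$$

The operator $\mathcal L=A+\omega PR$ is m-accretive on $L^2_\sigma$. Define

$$\gamma=\gamma(\omega)=\inf\{\|(\mathcal L+i\lambda)w\|:\ \lambda\in\mathbb R,\ w\in D(A),\ \|w\|=1\}. \tag{2.4}$$

Since $\|PR\|\le1$, the function $\gamma$ is 1-Lipschitz.

**Lemma 2.2** (Wei [14, Theorem 1.3]). *If $\mathcal L$ is m-accretive on a Hilbert space and $\gamma$ is defined as in (2.4), then $\|\mathrm e^{-t\mathcal L}\|\le \mathrm e^{\pi/2-\gamma t}$ for $t\ge0$.*

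To diagonalize $R$, put $\mathbf e_\pm=(1,\pm i,0)/\sqrt2$ and $\partial_\pm=(\partial_1\pm i\partial_2)/\sqrt2$. Write $w=w_+\mathbf e_++w_-\mathbf e_-+w_3\mathbf e_3$. Then

$$R\mathbf e_\pm=\mp i\mathbf e_\pm,\qquad(\nabla g)_\pm=\partial_\mp g,\qquad\nabla\cdot w=\partial_+w_++\partial_-w_-+\partial_3w_3 .$$

In this basis $Q:=I-iR=\operatorname{diag}(0,2,1)$. For a frequency $\lambda=(1-\mu)\omega$, set

$$B=Q-\mu I,\qquad b(w,\phi)=(Bw,\phi),\qquad\text{so that}\quad\mathcal L+i\lambda=A+i\omega PB. \tag{2.5}$$

The form $b$ is Hermitian.

## 3 Damping of inertial waves in a convex container

In this section $\Omega$ may be any bounded convex domain in $\mathbb R^3$, and $\omega\ge1$. We begin with two facts about fields that vanish near the walls.

**Lemma 3.1.** *Let $w\in C_c^\infty(\Omega)^3$ be divergence free, let $0<\mu\le1$, and let $\phi=\operatorname{curl}(x_3w)$. Then*

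$$|b(w,\phi)|\ge\frac\mu2\|w\|^2,\qquad\|Q\phi\|\le C\|\nabla Qw\|.$$

*Proof.* Since $\operatorname{curl}(Rw)=-\partial_3w$,

$$b(w,\phi)=(1-\mu)(\operatorname{curl}w,x_3w)+i(\partial_3w,x_3w).$$

The last term has imaginary part $-\frac12\|w\|^2$. From $\phi=x_3\operatorname{curl}w+Rw$ and integration by parts,

$$2i\operatorname{Im}(\operatorname{curl}w,x_3w)=(w,Rw),$$

which has modulus at most $\|w\|^2$. This proves the first inequality.

For the second, compute

$$(\operatorname{curl}w)_-=i(\partial_3w_--\partial_+w_3),\qquad(\operatorname{curl}w)_3=-i\,\nabla\cdot(Qw).$$

Neither expression involves $w_+$, so $|Q\operatorname{curl}w|\le C|\nabla Qw|$. Finally, $\|QRw\|\le\|Qw\|\le C\|\nabla Qw\|$. ∎

To apply the lemma to a viscous solution, we must move that solution away from the walls. We use homotheties. They map a convex domain into itself and only multiply $b$ by a constant.

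**Theorem 3.2.** *Let $\Omega\subset\mathbb R^3$ be bounded and convex. For all $\omega\ge1$, $\lambda\in\mathbb R$ and $u\in D(A)$,*

$$\|(\mathcal L+i\lambda)u\|\ge c\left(\omega^{1/3}+\max\{\omega-|\lambda|,0\}^{1/2}\right)\|u\|.$$

*Proof.* By complex conjugation we may assume $\lambda\ge0$, that is, $\mu\le1$. Normalize $\|u\|=1$, extend $u$ by zero, and write $g=(\mathcal L+i\lambda)u$ and $N^2=\|g\|$. For $\phi\in V$,

$$(\nabla u,\nabla\phi)+i\omega\,b(u,\phi)=(g,\phi).$$

Taking real and imaginary parts with $\phi=u$, and then allowing any $\phi$, gives

$$\|\nabla u\|\le N,\qquad|b(u,u)|\le\frac{N^2}\omega,\qquad|b(u,\phi)|\le\frac{N\|\nabla\phi\|+N^2\|\phi\|}\omega. \tag{3.1}$$

By the Poincaré inequality, $N\ge c$.

*Step 1: a lower bound for $\mu$.* Let $\hat u$ be the unitary Fourier transform and $\xi'=(\xi_1,\xi_2)$. Incompressibility gives

$$|\xi'||\hat u_+|\le|\xi'||\hat u_-|+\sqrt2\,|\xi_3||\hat u_3|.$$

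Hence $|\xi'||\hat u|\le C|\xi||Q\hat u|$, and

$$\int|\xi'||\hat u|^2\,d\xi\le CN\|Qu\|.$$

Because $\Omega$ is bounded, the horizontal Fourier transform of $u(\cdot,x_3)$ is pointwise at most $C\|u(\cdot,x_3)\|_{\mathbb R^2}$. Thus $\int_{|\xi'|\le r}|\hat u|^2\le Cr^2$. A small fixed $r$ shows that the left side above is at least $c$. Also $\|Qu\|^2\le2(Qu,u)=2\mu+2b(u,u)$. Therefore

$$c\le N^2\left(\mu+N^2/\omega\right). \tag{3.2}$$

*Step 2: moving $u$ away from the walls.* It remains to prove

$$\mu\omega\le CN^4. \tag{3.3}$$

Indeed, $\mu\omega=\omega-\lambda$, and (3.2), (3.3) and $N\ge c$ give $N^6\ge c\,\omega$.

We may assume $\mu>0$. Put $h=(\mu\omega)^{-1/2}$ and fix a small constant $c_0$. If $hN>c_0$, then $\mu\omega\le c_0^{-2}N^2$ and (3.3) holds. So assume $hN\le c_0$. In particular $h\le1$.

Fix a closed ball $K\subset\Omega$, and for $y\in K$ let

$$u^y(x)=u\big(x+h(x-y)\big).$$

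This field is divergence free. It is supported in $(\overline\Omega+hK)/(1+h)$, which by convexity is a compact subset of $\Omega$. So $u^y\in V$. Changing variables, and integrating $\nabla u$ along segments for the third bound, gives

$$\|u^y\|\le1,\quad\|\nabla u^y\|\le N,\quad\|u^y-u\|\le ChN,\quad b(u^y,u^y)=(1+h)^{-3}b(u,u).$$

Expanding the form and using (3.1), we get $|b(u^y-u,u^y-u)|\le6N^2/\omega$. Since $\mu h^2=1/\omega$,

$$\|Q(u^y-u)\|^2\le2\,b(u^y-u,u^y-u)+2\mu\|u^y-u\|^2\le CN^2/\omega. \tag{3.4}$$

Thus the components $u_-$ and $u_3$ change by at most $C\sqrt\mu\,hN$. This gain of $\sqrt\mu$ produces the exponent $1/3$.

Take $\rho\ge0$ smooth, supported in $K$, with integral one, and set $w=\int\rho(y)u^y\,dy$. This is a dilated mollification of $u$, so $w\in C_c^\infty(\Omega)^3$, and $\nabla\cdot w=0$. Since $\partial_{x_j}u^y=-\frac{1+h}h\partial_{y_j}u^y$,

$$\partial_jw=\frac{1+h}h\int\partial_j\rho(y)\,u^y\,dy=\frac{1+h}h\int\partial_j\rho(y)\,(u^y-u)\,dy.$$

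It follows that

$$\|w-u\|\le ChN,\qquad\|\nabla w\|\le N,\qquad\|\nabla^2w\|\le CN/h,$$

and, by (3.4),

$$\|Q(w-u)\|\le CN/\sqrt\omega,\qquad\|\nabla Qw\|\le C\sqrt\mu\,N.$$

For $c_0$ small, $\|w\|\ge\frac12$.

*Step 3: testing.* Let $\phi=\operatorname{curl}(x_3w)\in V$. Then $\|\phi\|\le CN$ and $\|\nabla\phi\|\le CN/h$. Lemma 3.1 gives $\|Q\phi\|\le C\sqrt\mu\,N$. The nonzero eigenvalues of $Q$ are at least one, so $|(Qz,\phi)|\le\|Qz\|\|Q\phi\|$ for every $z$. By Lemma 3.1 and (3.1),

$$\begin{aligned}\frac\mu8&\le|b(u,\phi)|+\|Q(w-u)\|\|Q\phi\|+\mu\|w-u\|\|\phi\|\\&\le CN^2\left(\frac1{\omega h}+\frac N\omega+\sqrt{\frac\mu\omega}+\mu h\right)\le CN^2\sqrt{\frac\mu\omega}.\end{aligned}$$

The last step uses $N\le c_0/h$ and $1/(\omega h)=\mu h=\sqrt{\mu/\omega}$. This proves (3.3). ∎

**Corollary 3.3.** *For $\Omega$ bounded and convex and $\omega\ge1$,*

$$c\,\omega^{1/3}\le\gamma(\omega)\le C\omega^{1/2}.$$

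*Moreover, there are $\lambda\in[\omega/2,2\omega]$ and $W\in D(A)$ with $\|(\mathcal L+i\lambda)W\|=1$ and $\|W\|\ge c/\gamma$.*

*Proof.* The lower bound is Theorem 3.2. For the upper bound, fix a real nonzero $\psi\in C_c^\infty(\Omega)$ and put

$$k=\omega^{1/4},\qquad\Psi=(ik)^{-1}\mathrm e^{ikx_3}\psi,\qquad W_0=\partial_3\Psi\,\mathbf e_+-\partial_+\Psi\,\mathbf e_3.$$

Then $W_0\in D(A)$ and $\|W_0\|\ge\|\psi\|$. The field $QW_0=-\partial_+\Psi\,\mathbf e_3$ differs from the gradient of $-(ik)^{-1}\partial_+\Psi$ by $\mathcal O(k^{-2})$. Hence

$$\|(\mathcal L+i\omega)W_0\|\le C(k^2+\omega k^{-2})\le C\omega^{1/2}.$$

Next choose $\lambda\ge0$ and $W$ with $\|(\mathcal L+i\lambda)W\|=1$ and $\|W\|\ge1/(2\gamma)$. If $\lambda\in[\omega/2,2\omega]$, we are done. If $\lambda<\omega/2$, Theorem 3.2 gives $\|W\|\le C\omega^{-1/2}$. If $\lambda>2\omega$, then $b(W,W)\ge\|W\|^2$, so $\|W\|\le1/\omega$. In both cases $\gamma\ge c\,\omega^{1/2}$, and we use instead $\lambda=\omega$ and a multiple of $W_0$. ∎

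## 4 Correction of the omitted Coriolis force

From now on $\Omega$ is a bounded convex polyhedron. We use four assumptions.

**A1** (Force). $\|f(t)\|\le F$ for almost every $t>0$, where $F>0$ is fixed but arbitrary.

**A2** (Nudging). $I_H$ is an $L^2$-orthogonal projection, and $\chi\ge1$ is constant.

**A3** (Resolution). $\|\phi-I_H\phi\|\le C_1H\|\nabla\phi\|$ for all $\phi\in H^1_0(\Omega)^3$, and $2(C_1H)^2\chi\le1$.

**A4** (Large rotation). $\omega\ge\omega_0$, where $\omega_0=\omega_0(\Omega,F)$ is large enough for the proofs below.

A3 is the resolution condition of [1]. Its other hypotheses, a strong solution and $\chi\gtrsim\omega+\|\nabla v\|^4$, are replaced by A4.

**Lemma 4.1.** *Under A1 and A4, every weak solution of (1.1) satisfies $\limsup_{t\to\infty}\|u(t)\|\le C/\gamma$.*

*Proof.* Let $T(t)=\mathrm e^{-t\mathcal L}$, $\tau=3/\gamma$ and $\beta=F\tau$. By Lemma 2.2, $\|T(t)\|\le\frac14$ for $t\ge\tau$.

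Duhamel's formula relative to the Stokes semigroup gives $\|\nabla T(t)^*\phi\|\le C(t^{-1/2}+\omega t^{1/2})\|\phi\|$. We use this for $t\le1/\omega$, and the semigroup property and contractivity for larger $t$. This yields

$$\|\nabla T(t)^*\phi\|\le C(t^{-1/2}+\omega^{1/2})\|\phi\|.$$

Test (1.1) on $s<r<t$ with $T(t-r)^*\phi$, where $\phi\in D(A)$. Since $|(u\cdot\nabla u,z)|\le C\|\nabla u\|^2\|z\|^{1/2}\|\nabla z\|^{1/2}$, we obtain

$$\|u(t)\|\le\|T(t-s)u(s)\|+F(t-s)+C\int_s^t\big(\omega^{1/4}+(t-r)^{-1/4}\big)\|\nabla u(r)\|^2\,dr.$$

Let $s$ be good, $m=\|u(s)\|$, and $\mathcal D=\int_s^{s+2\tau}\|\nabla u\|^2\,dr$. Average the last inequality over $t\in(s+\tau,s+2\tau)$ and use $\tau^{-1}\le C\omega$. This gives a good time $t_1$ in that interval with

$$\|u(t_1)\|\le m/4+2\beta+C_2\,\omega^{1/4}\mathcal D.$$

Let $s'\in(s+2\tau,s+3\tau)$ be good, and put $m'=\|u(s')\|$. Applying (2.3) from $t_1$ and from $s$ gives

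$$m'\le m/4+4\beta+C_2\,\omega^{1/4}\mathcal D,\qquad m'^2+2\mathcal D\le(m+3\beta)^2. \tag{4.1}$$

By Corollary 3.3, $\beta\le C\omega^{-1/3}$. Hence $40C_2\,\omega^{1/4}\beta\le1$ for $\omega_0$ large.

Suppose $m\ge32\beta$. If $\mathcal D\le5m\beta$, the first inequality in (4.1) gives $m'\le m/2$. Otherwise the second gives

$$m'^2\le m^2-4m\beta+9\beta^2\le(m-\beta)^2.$$

In both cases $m'\le m-\beta$. If instead $m<32\beta$, then $m'\le35\beta$.

Iterating, we find good times at most $3\tau$ apart at which eventually $\|u\|\le35\beta$. By (2.3), $\|u(t)\|\le38\beta$ for all large $t$. ∎

**Lemma 4.2.** *Under A1 and A4, every weak solution of (1.1) is strong for large $t$, with $\|\nabla u(t)\|^2\le C\omega^{1/3}$.*

*Proof.* For large $t$, Lemma 4.1 gives $\|u\|\le C\omega^{-1/3}$, so $\|f-\omega Ru\|\le C\omega^{2/3}$. By (2.3), $\int_s^{s+1/\omega}\|\nabla u\|^2\le C\omega^{-2/3}$ for large good $s$. Thus every late interval of length $2/\omega$ contains a good time $s$ with $\|\nabla u(s)\|^2\le C\omega^{1/3}$.

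The strong solution starting at $s$ coincides with $u$. By (2.1), $y=\|\nabla u\|^2$ satisfies $y'\le C\omega^{4/3}$ as long as $y\le\omega^{4/9}$. For $\omega_0$ large, it follows that $y\le C\omega^{1/3}<\omega^{4/9}$ on $[s,s+4/\omega]$. These intervals cover all large times. ∎

**Theorem 4.3.** *Suppose A1–A4 hold. Then all weak solutions of (1.1) and (1.2), with any initial data in $L^2_\sigma$, satisfy*

$$\limsup_{t\to\infty}\|u(t)-v(t)\|\le C\,\mathcal E(\omega,\chi)\le C\left(\frac1\chi+\frac{\omega^{2/3}}{\omega+\chi}\right)\le C\chi^{-1/3}.$$

*Proof.* By A2 and A3,

$$\chi\|I_H\phi\|^2\ge\chi\|\phi\|^2-\tfrac12\|\nabla\phi\|^2\qquad(\phi\in V). \tag{4.2}$$

First let $\chi\le\omega$. The energy inequality for $v$ and (4.2) give

$$\tfrac d{dt}\|v\|^2+\chi\|v\|^2\le\chi^{-1}(F+\chi\|u\|)^2.$$

So $\limsup\|v\|\le F/\chi+\limsup\|u\|$. By Lemma 4.1, $\limsup\|e\|\le F/\chi+C/\gamma\le C\mathcal E$.

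Now let $\chi\ge\omega$. For large $t$, Lemma 4.2 allows us to use (2.2). Together with (4.2), it gives

$$\tfrac12\tfrac d{dt}\|e\|^2+\tfrac12\|\nabla e\|^2+\chi\|e\|^2\le|(e\cdot\nabla u,e)|+\omega\|u\|\|e\|.$$

The first term on the right is at most $\frac12\|\nabla e\|^2+C\|\nabla u\|^4\|e\|^2$. For $\omega_0$ large, $C\|\nabla u\|^4\le C\omega^{2/3}\le\chi/4$. Hence

$$\tfrac d{dt}\|e\|^2+\chi\|e\|^2\le2\chi^{-1}\omega^2\|u\|^2,$$

and $\limsup\|e\|\le C\omega/(\chi\gamma)\le C\mathcal E$.

The remaining inequalities follow from Corollary 3.3 and $\omega^{2/3}/(\omega+\chi)\le\chi^{-1/3}$. ∎

**Remark 4.4.** The side walls are needed. In a horizontally periodic layer $0<x_3<\pi$ with no-slip plates, $u=f=\operatorname{Re}(\mathrm e^{i\omega t}\mathbf e_+)\sin x_3$ solves (1.1). For $I_H=I$, equation (1.2) has the solution

$$v=\operatorname{Re}\Big(\frac{1+\chi}{1+\chi+i\omega}\,\mathrm e^{i\omega t}\mathbf e_+\Big)\sin x_3.$$

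Then $\|e\|=\omega\|f\|/|1+\chi+i\omega|$, which does not decay in $\chi$ uniformly in $\omega$.

## 5 Lower bounds for the error

The examples are built from weakly damped linear oscillations. The next lemma controls their nonlinear term and their wall shear.

**Lemma 5.1.** *Let $\omega\ge1$, $0\le\lambda\le2\omega$, $W\in D(A)$ and $\|(\mathcal L+i\lambda)W\|\le1$. Then*

$$\|\nabla W\|^2\le\|W\|\le C\omega^{-1/3},\qquad\|AW\|\le C\omega^{4/9}. \tag{5.1}$$

*For every $Z\in L^2_\sigma\cap H^1$,*

$$|(AW,Z)|\le\|\nabla W\|\|\nabla Z\|+C\|\nabla W\|^{1/2}\|AW\|^{1/2}\|Z\|_{\partial\Omega}. \tag{5.2}$$

*Proof.* Let $g=(\mathcal L+i\lambda)W$. The first part of (5.1) follows from $\|\nabla W\|^2=\operatorname{Re}(g,W)$ and Theorem 3.2. Since $(AW,Z)=(-\Delta W,Z)$, Green's formula, the trace inequality and Lemma 2.1(a) give (5.2).

Take $Z=PBW$. Then $\operatorname{curl}Z=(1-\mu)\operatorname{curl}W+i\partial_3W$. By Lemma 2.1(b) and the trace inequality,

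$$\|Z\|\le C\omega^{-1/3},\qquad\|Z\|_{H^1}\le C\omega^{-1/6},\qquad\|Z\|_{\partial\Omega}\le C\omega^{-1/4}.$$

Now $AW=g-i\omega Z$, so (5.2) gives

$$\|AW\|^2\le\|AW\|+C\omega^{2/3}\big(1+\|AW\|^{1/2}\big).$$

This completes (5.1). ∎

### 5.1 One force for all parameters

The lower bound does not use A3.

**Theorem 5.2.** *For every bounded convex polyhedron $\Omega$ and every $F>0$ there is a force $f$ satisfying A1 with the following property. For all $\omega$, $\chi$ and $I_H$ satisfying A2 and A4, all weak solutions of (1.1) and (1.2) satisfy*

$$\limsup_{t\to\infty}\|u(t)-v(t)\|\ge c\,\mathcal E(\omega,\chi).$$

*Proof.* *The force.* For each rational $\omega'\ge\omega_0$, take $\lambda$ and $W$ from Corollary 3.3 at rotation rate $\omega'$. Put $g=(A+\omega'PR+i\lambda)W$ and

$$U=\tfrac F2\operatorname{Re}(\mathrm e^{i\lambda t}W),\qquad f_{\omega'}=\tfrac F2\operatorname{Re}(\mathrm e^{i\lambda t}g)+U\cdot\nabla U.$$

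Then $U$ is a strong solution of (1.1) with rotation rate $\omega'$ and force $f_{\omega'}$. By (5.1),

$$\|U\cdot\nabla U\|\le C\|\nabla W\|^{3/2}\|AW\|^{1/2}\le C(\omega')^{-1/36}.$$

So $\|f_{\omega'}(t)\|\le F$ for $\omega_0$ large. Also fix a real divergence-free $\varphi\in C_c^\infty(\Omega)^3$ with $\|\varphi\|=1$, and let $f_*=F\varphi$.

These forces form a countable family. Define $f$ to equal one member on each interval $J_n=[n^2,(n+1)^2)$, with every member used infinitely often. Let $\langle\cdot\rangle_n$ denote the time average over $J_n$.

Now fix $\omega,\chi,I_H,u,v$, and let $E=\limsup_{t\to\infty}\|e(t)\|$. Since $\mathcal E\le C$, we may assume $E\le1$. By Lemma 4.1, $u$ and $v$ are bounded in $L^2$, and

$$\limsup_{t\to\infty}\|v(t)\|\le E+C/\gamma. \tag{5.3}$$

*The first term of $\mathcal E$.* On intervals where $f=f_*$,

$$\tfrac d{dt}(v,\varphi)=(v,\Delta\varphi)+(v\cdot\nabla\varphi,v)+F+\chi(I_He,\varphi).$$

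Average over these intervals and let $n\to\infty$. The left side tends to zero, so (5.3) gives $F\le\chi E+C(E+1/\gamma)$. For $\omega_0$ large this implies $E\ge c/\chi$.

*The second term of $\mathcal E$.* We may assume $E\le1/\gamma$. Let $\eta\in(0,1)$ be a small constant, and choose a rational $\omega'\in[\omega,\omega+\eta]$, with its $\lambda$, $W$ and $U$. All limits below are along intervals where $f=f_{\omega'}$.

Put $\Phi=W/\|W\|$. Since $\gamma(\omega')\le\gamma+1\le C\gamma$, Corollary 3.3 and (5.1) give

$$\|W\|\ge c/\gamma,\qquad\|\nabla\Phi\|^2\le1/\|W\|\le C\gamma.$$

By (2.2), $z=U-u$ satisfies on these intervals

$$\tfrac12\tfrac d{dt}\|z\|^2+\|\nabla z\|^2\le C\|\nabla U\|\|\nabla z\|^2+\eta\|U\|\|z\|.$$

Here $C\|\nabla U\|\le\frac12$ by (5.1) and A4. Averaging and using the Poincaré inequality gives $\limsup_n\langle\|z\|\rangle_n\le C\eta\|W\|$. Fix $\eta$ so that this is at most $F\|W\|/8$. Since $\langle\mathrm e^{-i\lambda t}(U,\Phi)\rangle_n\to F\|W\|/4$, we obtain

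$$\liminf_n\big|\langle\mathrm e^{-i\lambda t}(v,\Phi)\rangle_n\big|\ge c/\gamma-E. \tag{5.4}$$

So an accurate $v$ must oscillate at frequency $\lambda$. We now estimate how large an oscillation (1.2) can sustain. Its energy inequality and (5.3) give

$$G:=\limsup_n\langle\|\nabla v\|^2\rangle_n\le C(1+\chi E)/\gamma.$$

Test (1.2) with $\Phi$, multiply by $\mathrm e^{-i\lambda t}$, and average, integrating the time derivative by parts. This yields

$$\lambda\limsup_n\big|\langle\mathrm e^{-i\lambda t}(v,\Phi)\rangle_n\big|\le(G^{1/2}+CG)\|\nabla\Phi\|+F+\chi E\le C(1+\chi E).$$

Since $\omega/2\le\lambda\le4\omega$, combining this with (5.4) gives

$$c\,\omega/\gamma\le C+C(\omega+\chi)E.$$

By Corollary 3.3, $\omega/\gamma\ge c\,\omega^{1/2}$, so the additive constant is absorbed for $\omega_0$ large. Thus $E\ge c\,\omega/((\omega+\chi)\gamma)$. ∎

**Remark 5.3.** The uniform decay in Theorem 4.3 concerns the absolute error, and it comes from the damping of the true flow by the walls. For the force above, Lemma 4.1 gives

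$$\limsup_{t\to\infty}\|u-v\|\ge c\,\frac{\omega}{\omega+\chi}\,\limsup_{t\to\infty}\|u\|.$$

For $\chi\le\omega$, nudging is then no better, up to a constant, than the approximation $v=0$. So the condition $\chi\gtrsim\omega$ of [1] is necessary to guarantee a small *relative* error.

### 5.2 Upright prisms

**Theorem 5.4.** *Let $\Omega=\Sigma\times(0,L)$, with $\Sigma$ a convex polygon, and let $f$ be the force of Theorem 5.2. Under A2 and A4, all weak solutions satisfy*

$$\limsup_{t\to\infty}\|u(t)-v(t)\|\ge c\left(\frac1\chi+\frac{\omega^{2/3}}{\omega+\chi}\right).$$

*In particular, the error is at least $c\,\chi^{-1/3}$ when $\omega=\chi$.*

*Proof.* By Theorem 5.2, it suffices to show $\gamma\le C\omega^{1/3}$ for large $\omega$. Let $k$ be the least multiple of $\pi/L$ with $k\ge\omega^{1/6}$.

*Step 1: an inviscid mode.* Let $X_k$ be the closed subspace of $L^2_\sigma$ consisting of the fields

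$$Y=a(x_1,x_2)\cos kx_3+a_3(x_1,x_2)\sin kx_3\;\mathbf e_3,$$

where $a$ is horizontal, $\nabla\cdot a=-ka_3$, and $a\cdot n=0$ on $\partial\Sigma$.

The gradient part of $RY$ is $\nabla(p_0\cos kx_3)$, where $p_0\in H^1(\Sigma)$ solves

$$(\nabla p_0,\nabla\psi)_\Sigma+k^2(p_0,\psi)_\Sigma=(Ra,\nabla\psi)_\Sigma\qquad\text{for all }\psi\in H^1(\Sigma).$$

Thus the self-adjoint operator $iPR$ preserves $X_k$. It is compact there by Lemma 2.1(b), because $\operatorname{curl}(PRY)=-\partial_3Y$.

We have $(iRY,Y)=\|Y\|^2-(QY,Y)$. For a fixed nonzero $\psi\in C_c^\infty(\Sigma)$, the choice $a=\psi\mathbf e_+$, $a_3=-k^{-1}\partial_+\psi$ gives $(QY,Y)\le Ck^{-2}\|Y\|^2$. So the largest eigenvalue is $1-\mu$, with $0\le\mu\le Ck^{-2}\le\frac12$.

Let $Y$ be a corresponding eigenfunction, with $\|a\|_\Sigma^2+\|a_3\|_\Sigma^2=1$. Then $BY=\nabla(p\cos kx_3)$ for some $p\in H^1(\Sigma)$, that is,

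$$\partial_-p=-\mu a_+,\qquad\partial_+p=(2-\mu)a_-,\qquad kp=-(1-\mu)a_3. \tag{5.5}$$

From $b(Y,Y)=0$ we get $\|a_3\|^2_\Sigma\le\mu$, so $\|\nabla\cdot a\|_\Sigma\le C$. From $\operatorname{curl}(Ba)=0$ we get $(1-\mu)\operatorname{curl}a=i\nabla\cdot a$. Lemma 2.1(b) now gives $\|a\|_{H^1(\Sigma)}\le C$.

*Step 2: the mode is small on the side walls.* Let $\vartheta\in H^1_0(\Sigma)$ solve $\partial_-\partial_+\vartheta=\frac12\Delta\vartheta=-\mu a_+$. By Lemma 2.1(c), $\|\vartheta\|_{H^2}\le C\mu$.

The function $\kappa=p-\partial_+\vartheta\in H^1(\Sigma)$ satisfies $\partial_-\kappa=0$. Integration by parts then gives $(\partial_+\vartheta,\kappa)_\Sigma=0$. Hence

$$(a_-,\partial_+\kappa)_\Sigma=(a,\nabla\kappa)_\Sigma=k(a_3,\kappa)_\Sigma=-\frac{k^2}{1-\mu}\|\kappa\|^2_\Sigma\le0.$$

Since $\partial_+\kappa=(2-\mu)a_--\partial_+^2\vartheta$, this forces $\|a_-\|_\Sigma\le C\mu$.

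On $\partial\Sigma$, the condition $a\cdot n=0$ implies $|a_+|=|a_-|$. Using (5.5) and the trace inequality, we conclude that

$$\|Ba\|_\Sigma\le Ck^{-2},\qquad\|a_3\|_{H^1(\Sigma)}\le Ck^{-1},\qquad\|a\|_{\partial\Sigma}+\|a_3\|_{\partial\Sigma}\le Ck^{-1}. \tag{5.6}$$

*Step 3: the top and bottom.* Fix $\theta\in C_c^\infty(-1,1)$ with $\theta(0)=0$ and $\theta'(0)=1$. Set

$$\zeta(x_3)=k^{-2}\big[\theta(k^2x_3)-\cos(kL)\,\theta(k^2(L-x_3))\big],\qquad Z=Y-a\zeta'-ka_3\zeta\,\mathbf e_3.$$

Then $Z\in L^2_\sigma\cap H^1$, and $Z=0$ at $x_3=0$ and $x_3=L$. The $L^2(0,L)$ norms of $\zeta,\zeta',\zeta''$ are $\mathcal O(k^{-3})$, $\mathcal O(k^{-1})$, $\mathcal O(k)$. By (5.6),

$$\|Z\|\ge c,\qquad\|\nabla Z\|\le Ck,\qquad\|Z\|_{\partial\Omega}\le Ck^{-1},\qquad\|B(Z-Y)\|\le Ck^{-3}.$$

*Step 4: the viscous response.* Let $\lambda=(1-\mu)\omega$, and let $W\in D(A)$ solve $(\mathcal L+i\lambda)W=Z/\|Z\|$. It exists by the Lax–Milgram lemma. Since $b(W,Y)=0$, taking the inner product with $Z$ gives

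$$c\le|(AW,Z)|+\omega\,|(W,B(Z-Y))|.$$

By Lemma 5.1, the first term is at most $Ck\|\nabla W\|+C\omega^{-1/36}$.

The field $Z-Y$ is supported within distance $k^{-2}$ of the top and bottom. The $L^2$ norm of $W$ on those layers is at most $k^{-2}\|\nabla W\|$. So the second term is at most $C\omega k^{-5}\|\nabla W\|\le Ck\|\nabla W\|$.

For large $\omega$ it follows that $\|\nabla W\|\ge c/k$. By (5.1), $\|W\|\ge ck^{-2}$. Therefore $\gamma\le Ck^2\le C\omega^{1/3}$. ∎

## 6 Conclusion

Under A1–A4, the worst-case long-time error of nudging with an omitted Coriolis force is given by (1.3) in every convex polyhedron. The estimate of [1] can be made uniform in large $\omega$, with no regularity assumption, at the rate $\chi^{-1/3}$. In a cube, and in every upright prism, no better uniform rate holds, even with complete data. In no convex polyhedron can the uniform rate be better than $\chi^{-1/2}$, by Theorem 5.2 and Corollary 3.3 at $\omega=\chi$.

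We have not determined where $\gamma(\omega)$ lies between $\omega^{1/3}$ and $\omega^{1/2}$ for other polyhedra. The analysis does not cover $\omega<\omega_0$, discretization, or the buoyant flows tested in [1].
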